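# Data-Driven Maintenance Optimization: The Exact Computational Limit of Decision-Aligned Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a prognostic model on maintenance cost is consistent under misspecification, provided the nonconvex training problem is solved. We determine exactly how much of this guarantee an efficient learner can keep. For every finite decision problem and every mildly regular loss of at most linear growth, we compute the best distribution-free guarantee against linear prediction heads that is achievable with polynomially many statistical queries. It is the gap between the Bayes cost of the decision problem and the Bayes risk of the loss's convex envelope. A single calibrated Estimate-Then-Optimize (ETO) procedure attains this guarantee for all costs at once. No efficient Integrated Estimate-Optimize (IEO) procedure in the statistical query model improves on it, whatever its architecture. The lower bound is unconditional and rests on a new structural theorem: distributions whose order of independence is any fixed multiple of a polynomial's degree can give that polynomial essentially arbitrary laws, subject only to a common mean. We also find the threshold for learners that must return a linear head, which can be strictly worse. For replacement with a fixed failure charge, we obtain the unavoidable regret in closed form.

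## 1. Introduction

### 1.1. Background

Predictive maintenance estimates an asset's Remaining Useful Life (RUL), or its Remaining Life Distribution (RLD), and converts the estimate into a plan. ETO trains the estimator for accuracy, while IEO trains it on the cost of the plan.

Xie, Abdin and Fang (2025) make the case for IEO in a joint ordering-replacement problem. They prove that an exact minimizer of empirical maintenance cost approaches the best policy in its class, even under misspecification. Their algorithm, however, follows a local surrogate gradient and is not covered by that guarantee. Exact minimization of decision losses is hard in general, but this does not tell us whether the resulting loss is negligible, or which method makes it smallest.

We therefore ask: *what is the best guarantee that any efficient method can give against the cost-optimal model, and which method gives it?* We answer both questions for linear prediction heads on fixed features.

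### 1.2. Related work

#### 1.2.1. Decision-oriented learning

Elmachtoub and Grigas (2022) introduced a convex surrogate for decision loss. Elmachtoub et al. (2023) showed that misspecification favors IEO statistically. Huang and Gupta (2024) constructed nonconvex surrogates whose minimizers are asymptotically best in class, and noted that minimizing them is NP-hard. In maintenance, Kamariotis et al. (2024) use the decision cost to tune hyperparameters. None of these works identifies the optimal efficient guarantee.

#### 1.2.2. Calibration and agnostic learning

Multicalibration (Hébert-Johnson et al., 2018) and decision calibration (Zhao et al., 2021) produce forecasts that serve many decision-makers. Gopalan et al. (2022, 2023) showed that such forecasts compete with a model class under all convex losses. Gollakota et al. (2023) derived approximate guarantees for nonconvex single-index losses from this. Our upper bound adapts these methods.

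Distribution-free hardness for unrestricted learners is known for halfspaces (Daniely, 2016; Tiegel, 2023) and for single neurons such as the ReLU (Diakonikolas et al., 2022). These losses are flat in some direction, so extreme predictions can be free. Downtime and forfeited life make extreme predictions expensive in both directions. Moreover, Lipschitz losses of bounded predictions can be learned to any fixed accuracy by polynomial approximation (Shalev-Shwartz et al., 2011). To our knowledge, no exact threshold for unrestricted learners was known between these regimes.

We hide our instances with the planted constraint model of Feldman et al. (2018). Theorem 2 follows the integrality-gap pattern of Raghavendra (2008) and Raghavendra and Steurer (2009).

#### 1.2.3. Polynomial approximation below $L^2$

Heilman and Ivanisvili (2026) disproved heat smoothing for $1<p<2$ by iterating a gain from changing a Gaussian variance. Lemma 3 uses the same source of gain. Their separation compares degree with noise sensitivity. We need a different one: a single random variable must have low approximate degree, while nonlinear information about it has much higher degree.

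### 1.3. Contributions

1. We determine the optimal additive and multiplicative guarantees of efficient learning for every admissible cost, and show that calibrated ETO attains them (Theorem 1).
2. We show that a convex fit followed by low-dimensional cost-based tuning is optimal among learners that return a linear head (Theorem 2).
3. We prove the structural theorem behind both lower bounds (Theorem 3).
4. We evaluate the thresholds in maintenance models and show that they can differ (Section 5).

## 2. Problem Setting

### 2.1. Decision variables and objective

The RUL $\xi$ takes values in $\Xi=\{0,\dots,H-1\}$. Let $\mathcal P_\Xi$ be the simplex of RLDs and $e_h$ the point mass at $h$. A decision $z$ in a finite set $\mathcal Z$ costs $c(z;\xi)\in[0,C_u]$. The *Bayes cost* is
$$B(P)=\min_{z\in\mathcal Z}\mathbb E_P\,c(z;\xi),$$
and $g(P)$ is a minimizer, with a fixed rule for ties.

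Our leading example is the cost of Xie et al. (2025). A plan consists of an ordering time $z_o$, a decommissioning time $z_d$ and a replacement time $z_r\ge z_d$. With lead time $\tau$ and $T_r=\max\{z_r,z_o+\tau\}$,
$$
\begin{aligned}
c(z;\xi)=\mathbb E_\tau\big[&c_h(T_r-z_o-\tau)+c_p(\xi-z_d)^++c_p(T_r-\max\{\xi,z_d\})^+\\
&+c_f(T_r-\xi)^+\mathbf 1[\xi<z_d]\big].
\end{aligned}\tag{1}
$$
Our theorems hold for arbitrary $c$.

### 2.2. RUL modeling and the benchmark

The features $X\in[-1,1]^d$ may be sensor windows or outputs of a frozen network. We append $X_0=1$ and make no assumption on the law of $(X,\xi)$.

A *linear head* is a matrix $\omega$ producing $\omega X\in\mathbb R^q$. Let $\Omega_d$ contain the heads whose entries have absolute sum at most $d$. Any polynomial bound reduces to this one by padding the features. For a loss $\ell:\mathbb R^q\times\Xi\to[0,\infty)$, the benchmark is
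$$\mathrm{OPT}=\inf_{\omega\in\Omega_d}\mathbb E\,\ell(\omega X,\xi).$$
We write $|y|$ for the maximum norm on $\mathbb R^q$.

**Assumption 1.** The loss is Borel, and $\ell(y,\xi)\le A(1+|y|)$ for some $A\ge1$. For every $(y,\xi)$, there are continuity points $y_n\to y$ of $\ell(\cdot,\xi)$ with $\limsup_n\ell(y_n,\xi)\le\ell(y,\xi)$.

Continuous losses and right-continuous step losses satisfy the last condition. We use two scalar examples.

First, let $\kappa(y)$ be $\lfloor y\rfloor$ clipped to $\Xi$, and set
$$\ell_\Lambda(y,\xi)=c\big(g(e_{\kappa(y)});\xi\big)+\Lambda\operatorname{dist}(y,[0,H]).\tag{2}$$
For $\Lambda=0$ and $y\ge 0$, this is the loss whose local average Xie et al. differentiate. Positive $\Lambda$ charges for out-of-range predictions.

Second, let $\rho(s)=c_fs^++c_p(-s)^+$. Replacement at time $y$ with a fixed failure charge $c_F>0$ has loss
$$\ell(y,\xi)=\rho(y-\xi)+c_F\min\{1,(y-\xi)^+\}.\tag{3}$$

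### 2.3. Efficient learners

We use the statistical query model of Kearns (1998). A query is a function of $(X,\xi)$ with values in $[-1,1]$. A valid answer is its expectation up to a given tolerance.

**Definition 1.** Fix the decision problem and the loss. A randomized learner is *efficient* if, for some constant $C\ge1$, it makes at most $d^C$ adaptive queries of tolerance $d^{-C}$. It *achieves* $(\alpha,\beta)$ if, for all large $d$, all data laws and all valid answers, it returns with probability at least $2/3$ a measurable policy $\pi$ satisfying
$$R(\pi):=\mathbb E\,c(\pi(X);\xi)\le\alpha\,\mathrm{OPT}+\beta .$$

The policy may have any form. The model covers surrogate minimization, boosting and gradient training of polynomial-size networks, whenever these use the data through averages of inverse-polynomial accuracy. Our lower bounds allow unlimited computation between queries. Our algorithms can be run on polynomially many independent samples.

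## 3. Consistency Analysis under a Computational Budget

### 3.1. A motivating example

**Example 1.** Under loss (3), let $\xi=0$ with probability $p$ and $\xi=H-1$ otherwise. Consider a head that predicts $H-1$ on long-lived assets. On short-lived assets it predicts $0$, except that with probability $\vartheta$ it predicts $(H-1)/\vartheta$.

This head pays the same proportional costs as the constant prediction $H-1$, but it saves $p(1-\vartheta)c_F$ in failure charges. Its conditional mean is $H-1$ for both RUL values. By Jensen's inequality, no convex loss prefers it to the constant.

One might expect a nonconvex learner to find the saving. We show that every advantage of this kind can be hidden from all efficient learners.

### 3.2. The exact threshold

Let $\breve\ell(\cdot,\xi)$ be the largest convex function below $\ell(\cdot,\xi)$. For $\alpha\ge0$, define
$$\breve B(P)=\inf_{y\in\mathbb R^q}\mathbb E_P\,\breve\ell(y,\xi),\qquad
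\Gamma(\alpha)=\sup_{P\in\mathcal P_\Xi}\big\{B(P)-\alpha\breve B(P)\big\}.$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $\varepsilon>0$, an efficient learner that knows only $H,C_u,A$ and $\varepsilon$ returns an RLD estimator $\hat P$ with*
$$R(g\circ\hat P)\le\alpha\,\mathrm{OPT}+\Gamma(\alpha)+(1+\alpha)\varepsilon ,$$
*simultaneously for all $\alpha\ge0$ and all $(c,\ell)$ obeying these bounds. If $(c,\ell)$ is known, the query count and inverse tolerance can be made polynomial jointly in $d,H,q,A,C_u$ and $1/\varepsilon$.*

*(b) If $\beta<\Gamma(\alpha)$, no efficient learner achieves $(\alpha,\beta)$, even if it knows $(c,\ell)$.*

*Proof.* See Section 4 for (a) and Appendix A.2 for (b). ∎

Thus the optimal efficient regret is $\Gamma(1)$. Arbitrarily small regret is efficiently achievable if and only if $B\le\breve B$ on the simplex. The optimal approximation ratio, allowing an arbitrarily small additive error, is the least $\alpha$ with $B\le\alpha\breve B$, if one exists. Knowing the cost during training improves none of these quantities.

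### 3.3. Learners that return a linear head

Now require the learner to return a head $\omega$, of any norm, and charge it $\mathbb E\,\ell(\omega X,\xi)$ in place of $R$.

**Assumption 2.** Each $\ell(\cdot,\xi)$ is $A$-Lipschitz, and $\ell(y,\xi)\ge|y|/A-A$.

Define
$$\Gamma_{\rm lin}(\alpha)=\sup_{(V,\xi)}\Big\{\inf_T\mathbb E\,\ell(T(V),\xi)-\alpha\,\mathbb E\,\breve\ell(V,\xi)\Big\}.$$
Here $(V,\xi)$ ranges over finitely supported laws on $\mathbb R^q\times\Xi$, and $T$ over affine maps of $\mathbb R^q$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. If $\beta>\Gamma_{\rm lin}(\alpha)$, then $(\alpha,\beta)$ is achieved efficiently by fitting a head under $\breve\ell$ and then tuning an affine map of its output under $\ell$. If $\beta<\Gamma_{\rm lin}(\alpha)$, no efficient learner that returns a linear head achieves $(\alpha,\beta)$.*

*Proof.* See Appendix A.3. ∎

For a scalar RUL prediction, it therefore suffices to tune a scale and a shift. Fine-tuning every weight on the decision loss gives no better worst-case guarantee.

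### 3.4. Hiding everything except the mean

A function on $\{\pm1\}^k$ is *$t$-high* if it is orthogonal, under the uniform measure, to all polynomials of degree less than $t$. A distribution is *$t$-uniform* if its density minus one is $t$-high. Equivalently, any fewer than $t$ coordinates are independent uniform signs. Let $W_1$ denote the Wasserstein distance of order one.

**Theorem 3.** *Let $\nu_1,\dots,\nu_N$ be finitely supported laws on $\mathbb R^q$ with a common mean. For every $C\ge1$ and $\varepsilon>0$, there are $k,r\ge1$, a polynomial map $Y:\{\pm1\}^k\to\mathbb R^q$ of degree at most $r$, and $Cr$-uniform distributions $D_1,\dots,D_N$ such that*
$$W_1\big(\text{law of }Y\text{ under }D_i,\ \nu_i\big)\le\varepsilon\qquad(i=1,\dots,N).$$

*Proof.* See Appendix A.1. ∎

The common mean is necessary, because all moments of $Y$ of order less than $C$ agree under the $D_i$. The theorem says that the higher moments can be matched on rare events of negligible $L^1$ cost, at a degree far below the order of independence.

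## 4. An Optimal ETO Framework

### 4.1. Calibration algorithm

A *test* is a Borel map $\varphi(x,P)\in\mathbb R^H$. Its *residual* at an estimator $\hat P$ is
$$\mathbb E\big\langle\varphi(X,\hat P(X)),\,e_\xi-\hat P(X)\big\rangle.$$
We use the standard multicalibration update.

> **Algorithm 1.** Input: finitely many tests of Euclidean norm at most one, and $\delta>0$.
>
> 1. Initialize $\hat P(x)$ to the uniform RLD.
> 2. Estimate every residual to accuracy $\delta$.
> 3. If all estimates have magnitude at most $2\delta$, return $\hat P$.
> 4. Otherwise take a violating test $\varphi$ and the sign $s$ of its estimate. Replace $\hat P(x)$ by the Euclidean projection of $\hat P(x)+s\delta\varphi(x,\hat P(x))$ onto $\mathcal P_\Xi$, and return to step 2.

The squared error $\mathbb E\|e_\xi-\hat P(X)\|_2^2$ starts below one. Each update lowers it by at least $2\delta^2-\delta^2$. Hence there are at most $\delta^{-2}$ updates, and all final residuals have magnitude at most $3\delta$.

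### 4.2. Proof of Theorem 1(a)

*Dual certificates.* For each $P$, there are $a_h(P)\in[-Ad,A]$ and $b_h(P)\in\mathbb R^q$ with $\|b_h\|_1\le A$ such that
$$\ell(y,h)\ge a_h+\langle b_h,y\rangle\quad(|y|\le d),\qquad
\sum_hP_hb_h=0,\qquad\sum_hP_ha_h\ge\breve B(P).\tag{4}$$

To see this, recall that the conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and that the infimum is attained (Rockafellar, 1970, Theorem 16.4). Apply this at zero to $\sum_hP_h\breve\ell(\cdot,h)$, taking $a_h=0$ and $b_h=0$ when $P_h=0$. This gives (4) with minorants valid on all of $\mathbb R^q$. The growth bound forces $a_h\le A$ and $\|b_h\|_1\le A$. Replacing $a_h$ by $\max\{a_h,-Ad\}$ preserves (4), since $\ell\ge0$. Maximizing $\sum_hP_ha_h$ over the compact set defined by the other conditions gives a Borel choice in $P$.

*The guarantee.* Let $\eta=\varepsilon/(d+1)$. Suppose the tests
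$$\big(c(g(P);h)\big)_h,\qquad \big(a_h(P)\big)_h,\qquad \big(x_jb_{h,l}(P)\big)_h\quad(0\le j\le d,\ 1\le l\le q)\tag{5}$$
have residuals of magnitude at most $\eta$. The first gives
$$R(g\circ\hat P)\le\mathbb E B(\hat P(X))+\eta.$$
By (4), the others give, for every $\omega\in\Omega_d$,
$$\mathbb E\,\ell(\omega X,\xi)\ge\mathbb E\,a_\xi(\hat P)+\sum_{l,j}\omega_{lj}\,\mathbb E\big[X_jb_{\xi,l}(\hat P)\big]\ge\mathbb E\breve B(\hat P(X))-(d+1)\eta .$$
Combining these inequalities with $B\le\alpha\breve B+\Gamma(\alpha)$ proves the guarantee.

*Known costs.* The entries in (5) are bounded by $G=C_u+Ad$. Run Algorithm 1 on these tests divided by $G\sqrt H$, with $\delta=\eta/(3G\sqrt H)$.

*Unknown costs.* Partition the simplex into $N=(2+HG/\eta)^{O(H)}$ cells of $\ell^1$-diameter at most $\eta/(2G)$. Run Algorithm 1 on the tests $x_j\mathbf 1[P\in\text{cell}]e_h$, with $\delta=\eta/(6GHN)$. Then round the output to a fixed representative of its cell.

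Each test in (5), evaluated at the rounded forecast, is a combination of at most $HN$ cell tests with coefficients bounded by $G$. Its residual is therefore at most $3\delta GHN+\eta/2=\eta$ in magnitude. For fixed $H$, all parameters are polynomial in $d$. ∎

## 5. Case Studies

### 5.1. Joint ordering and replacement

**Corollary 1.** *Consider (1) and (2) with $0<c_p\le c_f$. Put $c_*(\xi)=\min_zc(z;\xi)$ and $K=\max_\xi c_*(\xi)$. If $\Lambda=0$, then*
$$\Gamma(1)=\max_P\{B(P)-\mathbb E_Pc_*(\xi)\}\ge\frac{c_pc_f}{c_p+c_f}(H-1)-K.$$
*If $\Lambda\ge c_f$, then $\Gamma(1)\le2c_f+2(1+2c_f/c_p)K$.*

*Proof.* See Appendix A.4. ∎

Without the range charge, the optimal efficient regret is the largest possible value of perfect information. A policy that ignores the sensors already attains this worst-case guarantee. With the charge, the regret is controlled by the scheduling overhead $K$, with no further dependence on the horizon.

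### 5.2. A fixed failure charge

**Corollary 2.** *For loss (3), with $\mathcal Z=\Xi$ and $c=\ell$ on $\mathcal Z$,*
$$\Gamma(1)=\frac{c_Fc_p}{c_p+c_f}\left[1-\Big(\frac{c_F}{c_F+c_p+c_f}\Big)^{H-1}\right].$$

*Proof.* See Appendix A.4. ∎

Over long horizons, the unavoidable regret tends to the failure charge times the critical fractile.

### 5.3. Calibrated ETO can beat every efficiently trained head

Let $\mathcal Z=\Xi=\{0,1\}$ and $\ell(y,\xi)=|y-\xi|+\operatorname{dist}(y,\mathbb Z)$, with $c=\ell$ on $\mathcal Z$. The second term charges for work between crew visits. Here $\breve\ell=|y-\xi|$, so $B=\breve B$ and $\Gamma(1)=0$.

Take $(V,\xi)$ uniform on $(0,0),(\frac12,0),(\frac12,1),(1,1)$, so that $\mathbb E\breve\ell(V,\xi)=1/4$. For affine $T$, put $t=T(\frac12)$. The outer atoms together cost at least $|2t-1|$, and the inner atoms at least $2-|2t-1|$. Hence $\mathbb E\ell(T(V),\xi)\ge1/2$, and
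$$\Gamma_{\rm lin}(1)\ge\tfrac14>\Gamma(1).$$

## 6. Concluding Remarks

Against linear heads, the convex envelope determines exactly how much of IEO's consistency survives a polynomial query budget. Calibrated ETO achieves all of it.

These are worst-case statements. The hard laws are artificial and have very large dimension, so they do not conflict with the gains that Xie et al. observe over mean-squared-error training. They show that any better efficient guarantee needs assumptions on the data. We do not prove hardness outside the statistical query model, and losses of quadratic growth remain open.

## References

- Ben Arous, G., Bogachev, L., Molchanov, S., 2005. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
- Daniely, A., 2016. Complexity theoretic limitations on learning halfspaces. *STOC*.
- DeVore, R., Lorentz, G., 1993. *Constructive Approximation*. Springer.
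- Diakonikolas, I., Kane, D., Manurangsi, P., Ren, L., 2022. Hardness of learning a single neuron with adversarial label noise. *AISTATS*.
- Elmachtoub, A., Grigas, P., 2022. Smart "predict, then optimize". *Management Sci.* 68.
- Elmachtoub, A., Lam, H., Zhang, H., Zhao, Y., 2023. Estimate-then-optimize versus integrated-estimation-optimization: A stochastic dominance perspective. arXiv preprint.
- Feldman, V., Guzmán, C., Vempala, S., 2021. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *Math. Oper. Res.* 46.
- Feldman, V., Perkins, W., Vempala, S., 2018. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47.
- Gollakota, A., Gopalan, P., Klivans, A., Stavropoulos, K., 2023. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
- Gopalan, P., Hu, L., Kim, M., Reingold, O., Wieder, U., 2023. Loss minimization through the lens of outcome indistinguishability. *ITCS*.
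- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., Wieder, U., 2022. Omnipredictors. *ITCS*.
- Han, T., Verdú, S., 1993. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
- Hébert-Johnson, U., Kim, M., Reingold, O., Rothblum, G., 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Heilman, S., Ivanisvili, P., 2026. A counterexample to Mendel–Naor heat smoothing for $1<p<2$. arXiv:2612.36345.
- Huang, M., Gupta, V., 2024. Decision-focused learning with directional gradients. arXiv:2402.03256.
- Kamariotis, A., Tatsis, K., Chatzi, E., Goebel, K., Straub, D., 2024. A metric for assessing and optimizing data-driven prognostic algorithms for predictive maintenance. *Reliab. Eng. Syst. Saf.* 242.
- Kearns, M., 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Raghavendra, P., 2008. Optimal algorithms and inapproximability results for every CSP? *STOC*.
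- Raghavendra, P., Steurer, D., 2009. How to round any CSP. *FOCS*.
- Rockafellar, R.T., 1970. *Convex Analysis*. Princeton University Press.
- Shalev-Shwartz, S., Shamir, O., Sridharan, K., 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.
- Sherstov, A., 2012. Strong direct product theorems for quantum communication and query complexity. *SIAM J. Comput.* 41.
- Tiegel, S., 2023. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.
- Xie, Z., Abdin, A., Fang, Y., 2025. Data-driven maintenance optimization: Aligning prognostic learning with decision objective. arXiv:2506.19698.
- Zhao, S., Kim, M., Sahoo, R., Ma, T., Ermon, S., 2021. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 3

We encode a point of a torus by signs, so that its low frequencies have low degree and its high frequencies have high degree. Initially the two frequency ranges are far apart. We repeatedly apply a map that brings them closer while nearly preserving the degree gap. Once the degree gap exceeds a large power of the frequency gap, we can afford to convert the encoding into the required polynomial.

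Notation is local to this subsection. Let $M$ be a sufficiently large power of two, and set
$$J=\lceil(\log M)^{3/2}\rceil,\qquad\delta=400/M.$$
On $\mathbb T^M=(\mathbb R/2\pi\mathbb Z)^M$, write $\chi_m(\theta)=e^{\mathrm i\langle m,\theta\rangle}$ for $m\in\mathbb Z^M$. The norm $\|\cdot\|$ is Euclidean, and $\|m\|_1\le\|m\|^2$ for integer vectors. Functions may be complex-valued. A product of a $t$-high and a $t'$-high function on disjoint variables is $(t+t')$-high.

**Definition 2.** Property $\Pi(\lambda,\mu,R)$ holds if, for every finite $F\subset\mathbb Z^M\setminus\{0\}$ and every $\varepsilon>0$, there are $k\ge1$ and maps $\Phi:\{\pm1\}^k\to\mathbb T^M$ and $\zeta:\{\pm1\}^k\to[0,1]$ with $\mathbb E\zeta\ge1-\varepsilon$ such that:

- **(U)** $\mathbb E\chi_m(\Phi)=0$ for $m\in F$.
- **(L)** If $\|m\|^2\le J$, then $\chi_m(\Phi)$ is within $\varepsilon$ in $L^1$ of a polynomial of degree at most $\lambda k$.
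- **(H)** If $m\in F$ and $\|m\|\ge R$, then $\zeta\chi_m(\Phi)$ is within $\varepsilon$ in supremum norm of a $\mu k$-high function.

By (U), the law of $\Phi$ converges weakly to Haar measure as $F$ exhausts $\mathbb Z^M\setminus\{0\}$.

#### Error reduction and the initial encoding

The first lemma truncates a product expansion, as in direct product arguments for approximate degree (Sherstov, 2012).

**Lemma 1.** *Let $\eta>0$. Suppose that for every finite $F\subset\{\|m\|\ge R\}$ there are finitely many maps $\Phi_v:\{\pm1\}^k\to\mathbb T^M$, and finitely many functions $w_p\ge0$ on this cube with $\sum_pw_p=1$, satisfying the following conditions.*

*(i) If $\|m\|^2\le J$, each $\chi_m(\Phi_v)$ is within $\eta$ in $L^1$ of a polynomial of degree at most $\lambda k$.*

*(ii) For each $m\in F$, there are decompositions $w_p\chi_m(\Phi_v)=\psi_{v,p}+e_{v,p}$ with $\sum_p|e_{v,p}|\le\delta$ pointwise for every $v$. If $v$ is uniform and $p$ is drawn independently with probability $\mathbb Ew_p$, then $\psi_{v,p}$ is $\mu k$-high with probability at least $1-\delta$.*

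*Then $\Pi(\lambda+6\eta,(1-8\delta)\mu,R)$ holds.*

*Proof.* Fix $F$ and $\varepsilon$ as in Definition 2, and apply the hypothesis to $F_R=F\cap\{\|m\|\ge R\}$. Take a list $v_1,\dots,v_L$ using all values equally often. On $L$ disjoint blocks of signs, define $\Phi=\sum_l\Phi_{v_l}$. For fixed $x>0$,
$$\sum_{j>5xL}\binom Lj x^j(1+x)^{L-j}\le2^{-5xL}(1+3x)^L\longrightarrow0\quad\text{as }L\to\infty.\tag{6}$$

For (L), write each factor of $\chi_m(\Phi)=\prod_l\chi_m(\Phi_{v_l})$ as its approximant plus an error. These have $L^1$ norms at most $1+\eta$ and $\eta$. Expand, and discard terms with more than $5\eta L$ error factors. By independence and (6), the discarded part tends to zero in $L^1$. Each error factor has degree at most $k$, so the remainder has degree at most $(\lambda+5\eta)Lk$.

For (H), call $(p_1,\dots,p_L)$ *typical* if, for every $m\in F_R$, at most $2\delta L$ of the functions $\psi_{v_l,p_l}$ fail to be $\mu k$-high. Define
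$$\zeta=\sum_{\text{typical}}\prod_lw_{p_l},$$
with the $l$th factor evaluated on block $l$. Then $0\le\zeta\le1$, and $\mathbb E\zeta\to1$ by the law of large numbers. Moreover,
$$\zeta\chi_m(\Phi)=\sum_{\text{typical}}\prod_l(\psi_{v_l,p_l}+e_{v_l,p_l}).$$
Discard terms with more than $5\delta L$ error factors. Since $\sum_p|\psi_{v,p}|\le1+\delta$, the discarded part is bounded pointwise by (6) with $x=\delta$. Each remaining term has at least $(1-7\delta)L$ factors that are $\mu k$-high. It is therefore $(1-7\delta)\mu Lk$-high.

Finally, add to $\Phi$ an independent uniform point of a dyadic subgroup of $\mathbb T^M$, fine enough to ensure (U). This uses a number of new signs independent of $L$, and multiplies each character by a unimodular function of them. For large $L$, the slack in the claimed parameters absorbs these signs. ∎

**Lemma 2.** *For every $R\ge1$, property $\Pi(6M^3/R,(1-8\delta)/M,R)$ holds.*

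*Proof.* Take $k=M$, a single function $w=1$, and $\Phi_v(\sigma)=\sum_{l=1}^M\sigma_lv_l$. Each $v_l$ ranges over a fine grid in $[-\sqrt M/R,\sqrt M/R]^M$. If $\|m\|^2\le J$, then
$$|\chi_m(\Phi_v)-1|\le M^{3/2}J/R\le M^3/R.$$
This is condition (i) with $\lambda=0$ and $\eta=M^3/R$.

If $\|m\|\ge R$, some coordinate satisfies $|m_i|\ge R/\sqrt M$. For $v_1$ uniform on the box, $|\sin x/x|\le1/|x|$ then gives $|\mathbb E\cos(2\langle m,v_1\rangle)|\le1/2$. On a fine enough grid, therefore, $\mathbb E\cos^2\langle m,v_1\rangle\le0.8$ for all $m\in F$.

The mean $\mathbb E_\sigma\chi_m(\Phi_v)=\prod_l\cos\langle m,v_l\rangle$ thus exceeds $\delta$ in magnitude for at most a fraction $0.8^M/\delta^2\le\delta$ of the $v$. For the other $v$, take this mean as the error term, which leaves a $1$-high function. For the exceptional $v$, take error zero. Now apply Lemma 1 with $\mu=1/M$. ∎

#### Two estimates for sums of cosines

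For $\tau\in\mathbb R^M$, put $G_\tau(\theta)=\sum_i\tau_i\cos\theta_i$. The mean squared frequency of $e^{\mathrm iG_\tau}$ is $\|\tau\|^2/2$. For small, spread-out $\tau$, approximation in $L^1$ needs less than this.

**Lemma 3.** *If $\|\tau\|^2\le3J$ and $\max_i|\tau_i|\le2J/\sqrt M$, then $e^{\mathrm iG_\tau}$ is within $\frac12e^{-J/200}$ in $L^1(\mathbb T^M)$ of a trigonometric polynomial with spectrum in $\{\|m\|^2\le J\}$.*

*Proof.* Write $G=G_\tau$. Since $\mathbb Ee^{x\cos\theta}\le e^{x^2/4}$, we have $\mathbb Ee^{yG}\le e^{3Jy^2/4}$ for real $y$. Define
$$U(z)=\exp\big(\mathrm izG+\tfrac38J(z^2-1)\big)=\sum_{j\ge0}U_jz^j.$$
Then $U(1)=e^{\mathrm iG}$. For $z=x+\mathrm iy$,
$$\|U(z)\|_{L^1}\le\exp\big(\tfrac34Jy^2+\tfrac38J(x^2-y^2-1)\big)=\exp\big(\tfrac38J(|z|^2-1)\big).$$
Cauchy's formula on $|z|^2=1.2$ gives $\|U_j\|_{L^1}\le1.2^{-j/2}e^{0.075J}$. Since $0.45\log1.2>0.082$, the sum $Q=\sum_{j\le0.9J}U_j$ satisfies
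$$\|e^{\mathrm iG}-Q\|_{L^1}\le12e^{-0.007J}.$$
Expanding the exponentials shows that $Q=\sum_{l\le0.9J}q_lG^l$ with $|q_l|\le1/l!$.

It remains to remove the frequencies with $\|m\|^2>J$. Expand $G^l$ over walks of $l$ signed coordinate steps in $\mathbb Z^M$. Each walk has weight of magnitude at most $(J/\sqrt M)^l$. By Parseval's identity, the squared $L^2$ norm of the part to be removed is at most $(J^2/M)^l$ times the number of pairs of walks sharing an endpoint $m$ with $\|m\|^2>J$.

For such an endpoint, put $x_i=(|m_i|-1)^+$. Then
$$0.1J<\|m\|^2-\|m\|_1=\sum_ix_i(x_i+1)\le2\Big(\sum_ix_i\Big)^2.$$
A coordinate $i$ used by the pair is used at least $2+2x_i$ times. The pair therefore uses at most $l-\sqrt{J/20}$ distinct coordinates. Choosing these coordinates and then the steps shows that there are at most $M^{l-\sqrt{J/20}}(2l)^{2l}$ pairs.

The removed part of $Q$ thus has $L^2$ norm at most
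$$e\,(2J^2)^JM^{-\sqrt{J/80}}\le e^{-J},$$
because $\sqrt J\log M$ has order $J^{7/6}$. For large $M$, the two errors sum to at most $\frac12e^{-J/200}$. ∎

For large $\tau$, the local frequency is the gradient of the phase. Let $\mathcal G\subset\mathbb T^M$ be the grid with $N=M^3$ equally spaced points in each coordinate. On the circle, let $t_a$ be the tent function of height one and half-width $2\pi/N$ centered at $a$. The products $W_p(\theta)=\prod_it_{p_i}(\theta_i)$, for $p\in\mathcal G$, sum to one and have equal Haar means.

**Lemma 4.** *If $\|\tau\|\ge M^6$, there are trigonometric polynomials $Q_p$, for $p\in\mathcal G$, such that*
$$\sum_p|W_pe^{\mathrm iG_\tau}-Q_p|\le1/M\quad\text{pointwise}.$$
*The spectrum of $Q_p$ lies within distance $\|\tau\|/100$ of $(-\tau_i\sin p_i)_{i\le M}$.*

*Proof.* Fix a coordinate $i$. Let $n_a$ be an integer nearest to $-\tau_i\sin a$, and put
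$$f_a(\theta)=t_a(\theta)e^{\mathrm i\tau_i\cos\theta-\mathrm in_a\theta}.$$
Then $\sum_a|f_a|=1$. At most two tents are active at any point, so almost everywhere
$$\sum_a|f_a'|\le N/\pi+2\pi\|\tau\|/N+1/2\le8\|\tau\|/N.$$

For every integer $D\ge1$, the Jackson kernel is a nonnegative trigonometric polynomial of degree at most $D$, with mean one and first absolute moment $O(1/D)$ (DeVore and Lorentz, 1993, Chapter 7). Convolve the vector $(f_a)_a$ with this kernel, taking $D=\lfloor\|\tau\|/(200\sqrt M)\rfloor$. At every point, its $\ell^1$ norm remains at most one, and it moves by $O(\sqrt M/N)$ in $\ell^1$.

Restore the factors $e^{\mathrm in_a\theta}$ and take the tensor product over the $M$ coordinates. Telescoping bounds the total error by $O(M^{3/2}/N)\le1/M$. The spectral distance is at most $\sqrt M(D+1/2)\le\|\tau\|/100$. ∎

#### Shrinking the frequency gap

**Lemma 5.** *If $R\ge M^6$, then $\Pi(\lambda,\mu,1.1R)$ implies $\Pi(\lambda+6e^{-J/200},(1-8\delta)\mu,R)$.*

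*Proof.* We verify the hypotheses of Lemma 1 for a given finite $F\subset\{\|m\|\ge R\}$. Let $O$ be an orthogonal Hadamard matrix, with entries $\pm M^{-1/2}$. For $v\in\{\pm1\}^M$, define
$$\Psi_v(\theta)=\sqrt3\,\operatorname{diag}(v)\,O\,(\cos\theta_i)_{i\le M}\pmod{2\pi}.$$
Then $\chi_m\circ\Psi_v=e^{\mathrm iG_\tau}$, where $\tau=\sqrt3\,O^\top\operatorname{diag}(v)m$ and $\|\tau\|^2=3\|m\|^2$.

If $\|m\|^2\le J$, then $|\tau_i|\le\sqrt3\|m\|_1/\sqrt M\le2J/\sqrt M$, so Lemma 3 applies.

If $m\in F$, Lemma 4 applies. Call $(v,p)$ *good* for $m$ if
$$\sum_i\tau_i^2\sin^2p_i\ge0.45\|\tau\|^2.$$
For a good pair, every frequency of $Q_p$ has norm at least $(\sqrt{0.45}-0.01)\sqrt3R>1.1R$.

For uniform $v$, each $\tau_i$ is a Rademacher sum of variance $\|\tau\|^2/M$. Hence $\mathbb E_v\sum_i\tau_i^4\le3\|\tau\|^4/M$. For uniform $p$, the variables $\sin^2p_i$ are independent, with mean $1/2$ and variance at most $1/4$. By Chebyshev's inequality, a uniform pair fails to be good with probability at most $300/M$.

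Only finitely many trigonometric polynomials have been chosen so far. Apply $\Pi(\lambda,\mu,1.1R)$ with a large finite set containing their nonzero frequencies and with a small error $\varepsilon'$. Given the resulting $\Phi$ and $\zeta$, set
$$\Phi_v=\Psi_v\circ\Phi,\qquad w_p=\zeta W_p(\Phi),\qquad w_*=1-\zeta .$$
Pairs involving $*$ are declared not good.

The error function in Lemma 3 is continuous. By (U), its mean absolute value under $\Phi$ is as close as desired to its Haar mean. Replacing each character of the approximant using (L) gives condition (i) with $\eta=e^{-J/200}$.

Similarly, each $\mathbb Ew_p$ is as close as desired to $1/|\mathcal G|$. A pair drawn as in Lemma 1 is therefore good with probability at least $1-\delta$. For a good pair, write
$$w_p\chi_m(\Phi_v)=\zeta Q_p(\Phi)+\zeta\,(W_pe^{\mathrm iG_\tau}-Q_p)(\Phi),$$
and apply (H) to each character in the first term. This gives a $\mu k$-high function $\psi_{v,p}$. For all other pairs, take error zero. The absolute errors sum over $p$ to at most $1/M+O(\varepsilon')\le\delta$, where the implied constant was fixed before $\varepsilon'$. This is condition (ii). ∎

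Put $s=\lfloor J/100\rfloor$. Start from Lemma 2 at radius $1.1^sM^6$ and apply Lemma 5 $s$ times. Since $1.1^s\le e^{J/1000}$, for large $M$ we have
$$6M^{-3}1.1^{-s}+6se^{-J/200}\le1.1^{-s},\qquad(1-8\delta)^{s+1}\ge\tfrac12.$$
Consequently,
$$\Pi\big(1.1^{-s},\ 1/(2M),\ M^6\big)\text{ holds, and }1.1^s\text{ grows faster than every power of }M.\tag{7}$$

#### A hidden switch

We use two elementary facts. Products of $t$-uniform distributions are $t$-uniform. Also, the law of a fixed multi-affine polynomial in independent variables is $W_1$-continuous in their laws. To check the latter, couple the coordinates independently and replace them one at a time.

**Lemma 6.** *For every $C\ge1$ and $\varepsilon>0$, there are $r\ge1$, a real polynomial $S$ of degree at most $r$, and $Cr$-uniform distributions $D_{\rm on}$ and $D_{\rm off}$ with the following property. The law of $S$ is within $\varepsilon$ in $W_1$ of $\mathcal N(0,1)$ under $D_{\rm on}$, and of the point mass at zero under $D_{\rm off}$.*

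*Proof.* We use the threshold behavior of sums of random products, familiar from channel resolvability (Han and Verdú, 1993) and random exponentials (Ben Arous et al., 2005).

*Step 1: two laws on the circle.* Let $R=M^6$, and let $\phi$ have Haar density $1\pm\frac12\cos R\phi$. Under either sign, $u=\sqrt2\cos\phi$ is symmetric and $\mathbb E_\pm u^2=1$. Recall the series
$$\log(1+\cos x)=-\log2+2\sum_{j\ge1}(-1)^{j-1}\frac{\cos jx}{j}.$$
It shows that $(1+\cos x)\log(1+\cos x)$ has mean $h_0=1-\log2$, and coefficient $2/(n(n^2-1))$ on $\cos nx$ for even $n\ge2$. Taking $x=2\phi$ and $n=R/2$ gives
$$\mathbb E_\pm u^2\log u^2=h_0\pm\gamma,\qquad\gamma=\frac1{2n(n^2-1)}\ge R^{-3}.$$
Since $|u|\le\sqrt2$, Taylor's theorem gives an absolute constant $K\ge1$ such that
$$\mathbb E_\pm|u|^{2+2a}\le\exp\big(a(h_0\pm\gamma)+Ka^2\big)\qquad(|a|\le\tfrac12).$$

*Step 2: amplification.* Take $a=\gamma/(2K)$, $L=R^7$ and $N_0=\lceil e^{Lh_0}\rceil$. With independent copies $u_{jl}$ of $u$, define
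$$S_0=\sum_{j=1}^{N_0}Z_j,\qquad Z_j=N_0^{-1/2}\prod_{l=1}^Lu_{jl}.$$
Independent symmetric variables satisfy $\mathbb E|\sum Z_j|^b\le\mathbb E(\sum Z_j^2)^{b/2}\le\sum\mathbb E|Z_j|^b$ for $1\le b\le2$. Therefore
$$\mathbb E_+|S_0|^{2-2a}\le N_0^a\big(\mathbb E_+|u|^{2-2a}\big)^L\le2e^{-L\gamma^2/(4K)}.$$
Under the minus sign, $\mathbb E_-S_0^2=1$ and
$$\sum_j\mathbb E_-|Z_j|^{2+2a}=N_0^{-a}\big(\mathbb E_-|u|^{2+2a}\big)^L\le e^{-L\gamma^2/(4K)}.$$
Both bounds tend to zero as $M\to\infty$, since $L\gamma^2\ge R$.

The first bound gives $\mathbb E_+|S_0|\to0$. The second gives Lindeberg's condition, because $Z^2\mathbf 1[|Z|>x]\le x^{-1}|Z|^{2+2a}$ for $0<x<1$. Hence $S_0\to\mathcal N(0,1)$ under the minus sign. The bounded second moments upgrade this to convergence in $W_1$.

*Step 3: transfer to the cube.* By (7), we can fix $M$ so that both $W_1$ errors are below $\varepsilon/2$ and $\mu\ge CL\lambda$, where $\lambda=1.1^{-s}$ and $\mu=1/(2M)$. Apply (7) with a large $F$ containing $(R,0,\dots,0)$ and a small error $\varepsilon'$. Let $\phi$ be the first coordinate of $\Phi$.

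Taking real parts in (H) gives a $\mu k$-high function $\psi$ uniformly within $\varepsilon'$ of $\zeta\cos R\phi$. Thus $1\pm\psi/2$ are $\mu k$-uniform probability densities bounded by two. By (L), some real polynomial $\tilde u$ of degree at most $\lambda k$ is within $2\varepsilon'$ of $\sqrt2\cos\phi$ in $L^1$. As $F$ grows and $\varepsilon'\to0$, the laws of $\tilde u$ under these two densities converge in $W_1$ to the two laws of $u$.

Substitute copies of $\tilde u$ on disjoint blocks into the multi-affine polynomial $S_0$. The result has degree at most $r=L\lambda k$, and $r\ge1$ because $\tilde u$ is nonconstant. Let $D_{\rm off}$ be the product of the plus densities and $D_{\rm on}$ the product of the minus densities. Both are $\mu k$-uniform, and $\mu k\ge Cr$. ∎

#### Completion of the proof

Let $\bar y$ be the common mean. For each $i$, choose a bounded measurable $f_i:\mathbb R\to\mathbb R^q$ such that $\bar y+f_i(G)$ has law $\nu_i$ for a standard Gaussian $G$. Since $f_i(G)$ has mean zero, $f_i$ can be approximated in Gaussian $L^2$ by a finite combination of Hermite polynomials $\mathrm{He}_j$ with $j\ge1$.

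For independent standard Gaussians $G_1,\dots,G_n$, the Hermite generating function shows that the orthogonal projection of $\mathrm{He}_j(n^{-1/2}\sum_lG_l)$ onto multi-affine polynomials is
$$j!\,n^{-j/2}\sum_{|I|=j}\prod_{l\in I}G_l.$$
Its squared norm $(j!)^2\binom njn^{-j}$ tends to $j!=\|\mathrm{He}_j\|_{L^2}^2$, so the projection error tends to zero. We obtain multi-affine maps $Q_i$ with $Q_i(0)=0$ such that the law of $\bar y+Q_i(G_1,\dots,G_n)$ is within $\varepsilon/2$ of $\nu_i$ in $W_1$.

Let $r_0\ge1$ bound their degrees. Apply Lemma 6 with constant $Cr_0$ and a sufficiently small error, and let $r_1$ be its degree bound. Using copies $S_{i,l}$ on disjoint blocks, set
$$Y=\bar y+\sum_{i=1}^NQ_i(S_{i,1},\dots,S_{i,n}).$$
Let $D_i$ be the product distribution that is on in the blocks $(i,\cdot)$ and off elsewhere. The degree is at most $r=r_0r_1$, and each $D_i$ is $Cr$-uniform. Multi-affine continuity gives the required $W_1$ bounds. ∎

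### A.2. Proof of Theorem 1(b)

**The planted features.** Fix a learner with exponent $C$. Let $Y$ have degree at most $r$ on $\{\pm1\}^k$, and let $D_1,\dots,D_N$ be $t$-uniform with $t=8Cr$. These objects remain fixed as $d\to\infty$. Put $n=\lfloor d^{1/(2r)}\rfloor$.

For $\mathbf j\in[n]^k$ and $v\in\{\pm1\}^k$, define $O(\sqrt d)$ features
$$\tilde X_{S,a}=\mathbf 1[\mathbf j_S=a]\prod_{l\in S}v_l\qquad(S\subset[k],\ |S|\le r,\ a\in[n]^S).$$
For a key $u\in\{\pm1\}^{k\times n}$, let $D_i^u$ be the law of $\tilde X$ when $\mathbf j$ is uniform, $\sigma\sim D_i$ independently, and $v_l=\sigma_lu_{l,j_l}$. Let $D^0$ be its law when $(\mathbf j,v)$ is uniform.

Writing $\hat Y(S)$ for Fourier coefficients, define the weights
$$W^u_{S,a}=\hat Y(S)\prod_{l\in S}u_{l,a_l}.$$
Their absolute sum is $O(\sqrt d)$, and $W^u\tilde X=Y(\sigma)$.

Let $I$ be a random index with a fixed law, and let the data be a fixed function of $(I,\tilde X)$, padded with zeros to dimension $d$. Write $\mathbb P^u$ for the data law when $\tilde X\sim D_I^u$. Write $\mathbb P^0$ for the law when $\tilde X\sim D^0$ independently of $I$.

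**Lemma 7.** *Run a randomized algorithm making at most $d^C+1$ queries, and answer each with its exact $\mathbb P^0$ expectation. There is a key $u$ for which, with probability $1-o(1)$, every answer is valid for $\mathbb P^u$ at tolerance $d^{-C}$.*

*Proof.* Given $I=i$, the density of $(\mathbf j,v)$ relative to the uniform law is
$$1+\sum_{|S|\ge t}\hat D_i(S)\prod_{l\in S}v_lu_{l,j_l},\qquad|\hat D_i(S)|\le1.$$
For a fixed query, the difference between its two expectations therefore has the form
$$\Delta(u)=\sum_{|S|\ge t}\ \sum_{a\in[n]^S}b_{S,a}\prod_{l\in S}u_{l,a_l},\qquad|b_{S,a}|\le n^{-|S|}.$$
These monomials in $u$ are distinct. For a uniform key,
$$\mathbb E_u\Delta(u)^2\le\sum_{|S|\ge t}n^{-|S|}\le2^kn^{-t}=O(d^{-4C}).$$

Once the algorithm's random seed is fixed, its queries do not depend on $u$. Chebyshev's inequality and a union bound show that some answer is invalid for at most an $O(d^{-C})$ fraction of keys. Averaging over the seed gives the required key. ∎

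**The hard instance.** Suppose $\beta<\Gamma(\alpha)$. Choose $P$ and $\varepsilon>0$ with
$$B(P)>\alpha(\breve B(P)+2\varepsilon)+\beta.$$

Let $\ell^*\ge\ell$ be the upper semicontinuous regularization of $\ell$ in $y$. Its convex envelope is finite, hence continuous, and lies below $\ell$ at continuity points. By Assumption 1, it lies below $\ell$ everywhere, so it equals $\breve\ell$.

A convex envelope is an infimum over finite convex combinations. Thus there are finitely supported laws $\nu_h$, for $h\in\Xi$, with a common mean and
$$\sum_hP_h\int\ell^*(y,h)\,d\nu_h(y)\le\breve B(P)+\varepsilon.$$

Apply Theorem 3 to these laws with constant $8C$. In the planted construction, take $I=\xi\sim P$ and $X=\tilde X$. The integral of an upper semicontinuous function of linear growth is upper semicontinuous under $W_1$ convergence. For a small enough error in Theorem 3 and all large $d$, the head $W^u\in\Omega_d$ therefore gives
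$$\mathrm{OPT}\le\breve B(P)+2\varepsilon\qquad\text{for every key}.$$

Append to the learner the query $c(\pi(X);\xi)/C_u$, where $\pi$ is its output. Under $\mathbb P^0$, features and RUL are independent, so every policy costs at least $B(P)$.

Take the key from Lemma 7. Answer each query with its $\mathbb P^0$ value when that is valid, and with its true value otherwise. With probability $1-o(1)$,
$$R(\pi)\ge B(P)-C_ud^{-C}>\alpha\,\mathrm{OPT}+\beta$$
for large $d$. ∎

### A.3. Proof of Theorem 2

**Upper bound.** The growth bound makes the convex function $\breve\ell(\cdot,\xi)$ $A$-Lipschitz. The objective $\omega\mapsto\mathbb E\breve\ell(\omega X,\xi)$ has subgradients whose entries are expectations of functions bounded by $A$. Projected subgradient descent, with entries estimated to accuracy $\varepsilon/(4d)$, finds an $\varepsilon$-minimizer over $\Omega_d$ in polynomially many queries (cf. Feldman et al., 2021). Its output $V$ satisfies $|V|\le d$ and $\mathbb E\breve\ell(V,\xi)\le\mathrm{OPT}+\varepsilon$.

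We show that a good affine map exists with coefficients $O(d)$. Round $V$ to $\bar V$ on a grid of mesh $\delta\le\varepsilon/A$. Let $U$ be independent and uniform on $\{\pm\varepsilon/A\}^q$. Then $(\bar V+U,\xi)$ is finitely supported, with envelope loss at most $\mathrm{OPT}+3\varepsilon$. The zero map has loss at most $A$, so some affine $T$ satisfies
$$\mathbb E\ell(T(\bar V+U),\xi)\le\min\{A,\ \alpha(\mathrm{OPT}+3\varepsilon)+\Gamma_{\rm lin}(\alpha)\}+\varepsilon .$$

Assumption 2 gives $\mathbb E|T(\bar V+U)|\le A(2A+\varepsilon)$. By symmetry of each coordinate of $U$, the entries of the linear part of $T$ are at most $A^2(2A+\varepsilon)/\varepsilon$ in magnitude. Its intercept is consequently $O(d)$.

These bounds do not depend on $\delta$. For small $\delta$, replacing $\bar V$ by $V$ therefore costs at most $\varepsilon$. Fix the best value of $U$ and absorb it into the intercept.

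Finally, search a grid of $d^{O(q^2)}$ affine maps with coefficients $O(d)$, estimating each loss by one rescaled query. This finds a head of loss at most $\alpha\,\mathrm{OPT}+\Gamma_{\rm lin}(\alpha)+O((1+\alpha)\varepsilon)$.

**Lower bound.** Choose a law of $(V,\xi)$, with atoms $(v_i,h_i)$ of probabilities $p_i>0$, such that
$$L_*:=\inf_T\mathbb E\ell(T(V),\xi)>\alpha\,\mathbb E\breve\ell(V,\xi)+\beta .$$
Fix a small $\vartheta>0$. Choose centered, finitely supported laws $\nu_i$ with
$$\int\ell(v_i+y,h_i)\,d\nu_i(y)\le\breve\ell(v_i,h_i)+\vartheta.$$
Add two indices $+$ and $-$, whose laws are point masses at zero. Apply Theorem 3 with constant $8C$ and error $\vartheta$. Using the planted features, generate:

- index $i$ with probability $(1-\vartheta)p_i$, giving features $(v_i,\tilde X)$ and RUL $h_i$;
- index $\pm$ with probability $\vartheta/2$ each, giving features $(0,\pm A^2\tilde X/\vartheta)$ and RUL $0$.

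Dividing all features by a constant puts them in $[-1,1]$ and multiplies the weights by that constant. The head $(v,x)\mapsto v+W^ux$ lies in $\Omega_d$ for large $d$. The indices $\pm$ contribute at most $(A+A^3)\vartheta$ to its loss, so
$$\mathrm{OPT}\le\mathbb E\breve\ell(V,\xi)+(1+2A+A^3)\vartheta .$$

Every head has the form $(v,x)\mapsto T(v)+Wx$. Under $\mathbb P^0$, Assumption 2 shows that its expected loss conditional on $\tilde X$ is at least
$$(1-\vartheta)\big(L_*-A|W\tilde X|\big)+\vartheta\big(A|W\tilde X|/\vartheta-A\big)\ge(1-\vartheta)L_*-\vartheta A .$$

This bound also holds for the loss truncated at $A/p_{\min}$, where $p_{\min}$ is the smallest index probability. Indeed, if any term is truncated, that term alone contributes at least $A\ge L_*$.

Append the rescaled truncated loss as a final query and apply Lemma 7. For some key, with probability $1-o(1)$, the learner's loss is at least $(1-\vartheta)L_*-\vartheta A-o(1)$. For small $\vartheta$ and large $d$, this exceeds $\alpha\,\mathrm{OPT}+\beta$. ∎

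### A.4. Proofs of Corollaries 1 and 2

**Corollary 1.** For $\Lambda=0$, the envelope is a bounded convex function on $\mathbb R$. It is therefore the constant $\inf_y\ell_0(y,\xi)=c_*(\xi)$, which gives the formula for $\Gamma(1)$.

Since $T_r\ge z_d$, we have $c(z;\xi)\ge\rho(z_d-\xi)$. Put mass $c_p/(c_p+c_f)$ at $0$ and the rest at $H-1$. Then $B(P)\ge c_pc_f(H-1)/(c_p+c_f)$, which proves the lower bound.

For the upper bound, let $z=g(e_h)$, and let $b$ be its expected holding cost. From (1),
$$c(z;\xi)\le\rho(z_d-\xi)+b+(c_p+c_f)\mathbb E(T_r-z_d),$$
$$K\ge c(z;h)\ge b+c_p\mathbb E(T_r-z_d).$$
Also $c_p|z_d-h|\le\rho(z_d-h)\le K$. Since $\rho$ is $c_f$-Lipschitz, for $y\in[0,H]$ we obtain
$$|\ell_0(y,\xi)-\rho(y-\xi)|\le K':=c_f+(1+2c_f/c_p)K.$$

If $\Lambda\ge c_f$, then $\ell_\Lambda(y,\xi)\ge\rho(y-\xi)-K'$ on all of $\mathbb R$. Hence $\breve B(P)\ge\min_y\mathbb E_P\rho(y-\xi)-K'$. This minimum is attained in $[0,H]$, so $B(P)\le\min_y\mathbb E_P\rho(y-\xi)+K'$. Thus $\Gamma(1)\le2K'$. ∎

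**Corollary 2.** Mixing the prediction $\xi$ with a distant prediction shows that $\breve\ell(y,\xi)=\rho(y-\xi)$. Put
$$s=c_p+c_f,\qquad p_0=c_p/s,\qquad\gamma=c_F/(c_F+s).$$
Given $P$, let $z_*$ be the least $h$ with $P(\xi\le h)\ge p_0$. It minimizes $\mathbb E_P\rho(\cdot-\xi)$. Put $x_j=p_0-P(\xi<j)$, so that $x_0=p_0$. A decision $j\le z_*$ then costs $\breve B(P)+E_j$, where
$$E_j=c_F(p_0-x_j)+s\sum_{i=j+1}^{z_*}x_i.$$

If $x_j=p_0\gamma^j$ for all $j\le z_*$, then every $E_j$ equals $c_Fp_0(1-\gamma^{z_*})$. If instead every $E_j$ exceeded this value, backward induction from $j=z_*$ would give $x_j<p_0\gamma^j$ for all $j$, contradicting $x_0=p_0$. Hence
$$B(P)-\breve B(P)\le c_Fp_0(1-\gamma^{H-1}).$$
Equality holds for the law with $P(\xi<j)=p_0(1-\gamma^j)$ for $0\le j\le H-1$, which has $z_*=H-1$. ∎
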